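# Federated Dynamical Low-Rank Training at the Minimax Rate, without a Truncation Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for federated dynamical low-rank training (FeDLRT) of Schotthöfer and Laiu leaves an error proportional to the truncation threshold and does not limit the rank. We modify the scheme by masking one block of the coefficient matrix during client training and by occasionally probing the gradient with random vectors. For $n\times n$ weights, the new scheme keeps the rank at most $r$, sends $O(nr)$ numbers per client and round, and allows arbitrary data heterogeneity. Its Riemannian gradients are square summable for every threshold. After $N$ communication rounds, its expected projected gradient gap, a measure that also detects spurious low-rank critical points, is $O(L\Delta\log(2n/r)/N)$. Here $L$ is a smoothness constant on low-rank subspaces and $\Delta$ is the initial suboptimality. For $r\ge2$ and $n/r\ge N^2$ we prove a matching lower bound, logarithm included, for all randomized schemes that train in shared low-rank bases, even with unlimited local steps.

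## 1 Introduction

In federated learning, a server trains a model on data that remain with its clients. Both the bandwidth to the clients and their computing power are scarce. FeDLRT [1] saves on both by storing a weight matrix as $USV^\top$. The server enlarges the shared bases $U,V$, the clients train the small coefficient matrix, and the server truncates their average. The main result, [1, Theorem 3], bounds the gradient with respect to the augmented coefficients after $T$ iterations:

$$\min_{t\le T}\|\nabla_{\widetilde S}\mathcal L(W^t)\|^2\le \frac{48L}{T}\big(\mathcal L(W^1)-\mathcal L(W^{T+1})\big)+48L^2\vartheta. \tag{1}$$

The truncation threshold $\vartheta$ creates an error floor. Lowering it lets the rank, and hence every cost, grow. Moreover, (1) sees the gradient only inside the current bases.

This work gives a variant of FeDLRT with:

1. **No floor at a fixed rank budget.** The squared Riemannian gradients sum to at most $43L\Delta$ for every threshold. This takes two communication rounds per iteration and no analogue of [1, Assumption 1].
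2. **Stationarity against all rank-$r$ matrices.** With three rounds per iteration on average, the projected gradient gap decays like $L\Delta\log(2n/r)/N$. For losses that are smooth and bounded below on all matrices, the logarithm can be replaced by $\log N$.
3. **A matching lower bound.** In high dimension, no scheme that trains in shared bases of width $O(r)$ improves the first of these rates.

With full $n\times n$ gradients, projected gradient descent attains $L\Delta/N$. The factor $\log(n/r)$ is therefore the exact worst-case price of working in shared low-rank bases.

## 2 Background and problem statement

**Federated optimization under a rank budget.** There are $C$ clients with continuously differentiable losses $\mathcal L_c:\mathbb R^{n\times n}\to\mathbb R$ and average $\mathcal L$. As in the analysis of [1], gradients are exact and all clients participate. For $1\le r\le n$ and $\vartheta\ge0$ we consider

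$$\min_{W\in\mathcal M_{\le r}}\ \Phi(W):=\mathcal L(W)+\mu\operatorname{rank}W,\qquad \mu=2L\vartheta^2,$$

where $\mathcal M_{\le r}$ is the set of matrices of rank at most $r$. The case $\vartheta=0$ is plain rank-constrained training, and $\vartheta>0$ adds automatic compression. We assume $\Delta:=\Phi(W^1)-\inf_{\mathcal M_{\le r}}\Phi<\infty$.

**Assumption 1.** For all $\widetilde U,\widetilde V$ with at most $5r$ orthonormal columns each, the maps $S\mapsto\mathcal L_c(\widetilde US\widetilde V^\top)$ have $L$-Lipschitz gradients.

The global $L$-smoothness assumed in [1] implies this. We assume nothing about convexity or similarity of the clients.

**Stationarity.** Let $W=USV^\top$ be a compact SVD of rank $k$ and let $G=\nabla\mathcal L(W)$. Write

$$G_\perp=(I-UU^\top)G(I-VV^\top),\qquad G_\parallel=G-G_\perp .$$

The Riemannian gradient $G_\parallel$ is a weak certificate; for instance, it always vanishes at $W=0$. For a matrix $H$ and $\alpha>0$ define

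$$\Gamma_\alpha(H)=\max_{Y\in\mathcal M_{\le r}}\Big\{-\langle H,Y-W\rangle-\frac{\|Y-W\|^2}{2\alpha}-\mu(\operatorname{rank}Y-k)\Big\}. \tag{2}$$

The *projected gradient gap* is

$$\mathcal D(W)=\frac2\eta\,\Gamma_\eta(G),\qquad \eta=\frac1{64L}.$$

This is the scaled gap between $\Phi$ and its forward-backward envelope [10]. It is nonnegative, and it vanishes exactly at fixed points of the proximal gradient step of length $\eta$ taken with the *full* gradient. For $\vartheta=0$ it is continuous, and it equals $\|G\|^2$ if in addition $r=n$.

Let $[H]_a$ be a best rank-$a$ approximation of $H$, and put $\|H\|_{(a)}=\|[H]_a\|$. For $\vartheta=0$, test (2) with $Y=W-\eta(GVV^\top+[G_\perp]_{r-k})$ and with $Y=W-\eta(UU^\top G+[G_\perp]_{r-k})$. This gives

$$\mathcal D(W)\ge\max\{\|GV\|^2,\|U^\top G\|^2\}+\|G_\perp\|_{(r-k)}^2\ge\tfrac12\big(\|G_\parallel\|^2+\|G_\perp\|^2_{(r-k)}\big). \tag{3}$$

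The last bracket is the squared Bouligand stationarity measure [6]. For $\vartheta>0$ and $k<r$, testing with $Y=W-\eta[G_\perp]_1$ gives $\|G_\perp\|_2^2\le\mathcal D(W)+(16L\vartheta)^2$.

**Dynamical low-rank training.** FeDLRT combines the basis update and Galerkin integrator [3] with the variance correction of FedLin [2]. The later centralized method GeoLoRA [5] drives the Riemannian gradient to zero along a subsequence, under the hypothesis that the truncation errors are summable.

**Optimization on bounded-rank matrices.** Riemannian gradients can tend to zero along sequences whose limits are not stationary [7]. Projected gradient descent avoids this [8]. So do the rank-reducing methods of Olikier and Absil [9], which also come with a rate for the Bouligand measure along bounded subsequences. These methods are centralized and work with the full gradient.

**Other federated schemes.** Random-subspace methods [11, 12] control the full gradient. Their rates carry a factor $n/r$, and their iterates are not of bounded rank. Federated hard thresholding [13] is analyzed for sparse recovery, up to a statistical bias. The drift-corrected methods of [14, 15] treat convex regularizers and compact smooth manifolds, and $\mathcal M_{\le r}$ fits neither setting.

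**Why does the scheme have to change?** The floor is a property of FeDLRT itself. Take one client, $n=2$, two local steps with learning rate $\lambda\le1/L$, and $W=\operatorname{diag}(2\vartheta,0)$. Let

$$\mathcal L(W+X)=\langle G,X\rangle+\tfrac L6\big(\|X\|^2+(\operatorname{tr}X)^2\big),\qquad G=\tfrac{\vartheta}{4\lambda}\operatorname{diag}(u,\,2-2u),\quad u=\tfrac{\lambda L}{3}.$$

This loss is $L$-smooth and strongly convex, and the augmented bases of [1] span $\mathbb R^2$. The two steps move $W$ by $-\frac\vartheta4\operatorname{diag}(0,(2-2u)^2-u^2)$, which the truncation discards. So $W$ is a fixed point, although $\|G_\parallel\|=L\vartheta/12$ for every such $\lambda$. The clients have reacted to a normal displacement that the server then removes.

## 3 Masked FeDLRT: variance-corrected training under a rank budget

The example suggests letting the clients *accumulate* the normal block of the coefficients without *evaluating* the loss on it. Truncation then acts as a slightly perturbed proximal step. To make this step competitive with all of $\mathcal M_{\le r}$, the server occasionally adds approximate leading singular directions of $G_\perp$ to the bases.

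Several ingredients have precedents. Averaging before the proximal map is used in [14]. Setting the normal block to zero appears in the parallel integrator [4] and in [5]. Approximate projection by randomized linear algebra is used for low-rank recovery in [16].

### 3.1 Description of Algorithm 1

Fix an iteration, write $W^t=USV^\top$, and let $G_c=\nabla\mathcal L_c(W^t)$. For augmented orthonormal bases $\widetilde U=[U\mid\bar U]$ and $\widetilde V=[V\mid\bar V]$, set

$$f_c(X)=\mathcal L_c(\widetilde UX\widetilde V^\top),\qquad \widetilde S=\begin{bmatrix}S&0\\0&0\end{bmatrix},\qquad g_c=\nabla f_c(\widetilde S),\qquad g=\frac1C\sum_cg_c .$$

Thus $g$ is the gradient measured in (1). The *mask* $\mathcal P$ sets the lower right block of a coefficient matrix to zero.

> **Algorithm 1 (Masked FeDLRT).** Input: $W^1\in\mathcal M_{\le r}$, threshold $\vartheta\ge0$, number of local steps $s_*\ge1$, learning rate $\lambda=1/(4Ls_*)$, and optionally a probe depth $q\ge3$. For $t=1,2,\dots$:
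>
> 1. Broadcast $U,S,V$. Aggregate $G_cV$ and $G_c^\top U$.
> 2. If probing is on and $2q+1$ divides $t-1$, draw a standard Gaussian $\Omega\in\mathbb R^{n\times(2r+1)}$. Compute orthonormal bases $Q_V$ of the range of $(G_\perp^\top G_\perp)^q\Omega$ and $Q_U$ of the range of $G_\perp Q_V$. Otherwise let $Q_U,Q_V$ be empty.
> 3. Extend $U$ and $V$ to orthonormal bases $\widetilde U$ and $\widetilde V$ of the ranges of $[U\mid GV\mid Q_U]$ and $[V\mid G^\top U\mid Q_V]$. Broadcast $\bar U,\bar V$ and $\mathcal Pg$.
> 4. On each client, start from $S_c^0=\widetilde S$ and run
> $$S_c^{s+1}=S_c^s-\lambda\big(\nabla f_c(\mathcal PS_c^s)+\mathcal Pg-\mathcal Pg_c\big),\qquad s=0,\dots,s_*-1. \tag{4}$$
> 5. Aggregate $S^*=\frac1C\sum_cS_c^{s_*}$. Obtain $S^+$ by keeping those of its $r$ largest singular values that exceed $\vartheta$. Set $W^{t+1}=\widetilde US^+\widetilde V^\top$.

**Variance correction** needs no round of its own, by the following lemma.

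**Lemma 1.** *The matrices $G_cV$ and $G_c^\top U$ determine $\mathcal Pg_c$, and $\|\mathcal Pg\|=\|G_\parallel\|$.*

*Proof.* The first block column of $g_c$ is $\widetilde U^\top G_cV$, and its first block row is $U^\top G_c\widetilde V$. Further, $\mathcal Pg=\widetilde U^\top G_\parallel\widetilde V$, and the columns and rows of $G_\parallel$ lie in the ranges of $\widetilde U$ and $\widetilde V$. ∎

**Probing** consists of $2q+1$ products with $G_\perp$ or $G_\perp^\top$. Each takes one round, in which the clients return $G_cX$ or $G_c^\top X$ for a matrix $X$ with at most $2r+1$ columns. The augmented bases have at most $4r+1\le5r$ columns.

### 3.2 Analysis of Algorithm 1

Assumption 1 is in force throughout. Put $\gamma=s_*\lambda=1/(4L)$. The mask makes the effect of client drift proportional to the Riemannian gradient, however large $G_\perp$ is.

**Theorem 1 (Drift).** *The aggregate satisfies $S^*=\widetilde S-\gamma(g+e)$ with $\|e\|\le\|G_\parallel\|/7$.*

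Let $\widetilde\Gamma_\alpha(H)$ denote the maximum (2) restricted to matrices $Y=\widetilde UX\widetilde V^\top$, and let $\Gamma^t=\widetilde\Gamma_{\gamma/2}(G)$ in iteration $t$. Descent then holds with no additive error.

**Theorem 2 (Descent).** *In every iteration, $\Gamma^t\ge\gamma\|G_\parallel\|^2/8$ and*

$$\Phi(W^t)-\Phi(W^{t+1})\ge\tfrac34\Gamma^t+\tfrac L2\|W^{t+1}-W^t\|^2 .$$

Both theorems are proved in Appendix B. For the main result, let $\vartheta_t=\|S^+-S^*\|$ be the norm of the part discarded in iteration $t$.

**Theorem 3 (Convergence).**

*(a) With or without probing, every run satisfies*

$$\sum_{t\ge1}\|G^t_\parallel\|^2\le43L\Delta,\qquad \sum_{t\ge1}\big(\|g^t\|-4L\vartheta_t\big)_+^2\le33L\Delta .$$

*Now turn probing on and let $T$ be a multiple of $2q+1$, so that $T$ iterations take $3T$ rounds. Draw $\widehat W$ uniformly from the iterates $W^t$, $t\le T$, at which a probe was made.*

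*(b) If $4^q\ge36\,n/r$, then*

$$\mathbb E\,\mathcal D(\widehat W)\le\frac{600(2q+1)L\Delta}{T}.$$

*(c) Suppose that $\mathcal L$ is $L$-smooth and bounded below on $\mathbb R^{n\times n}$, and that $4^q\ge36T$. Then the same bound holds with $\Delta$ replaced by $\Delta_\infty=\Phi(W^1)-\inf_{\mathbb R^{n\times n}}\mathcal L$.*

The proof is in Appendix C. In the measure of (1), part (a) gives $\min_{t\le T}\|g^t\|^2\le66L\Delta/T+32L^2\max_t\vartheta_t^2$, which is quadratic in the discarded norm. The Riemannian gradient and the gap have no floor. In particular, one may take $\vartheta=0$ without the rank exceeding $r$.

**Corollary 1.** *If $\vartheta>0$, the rank changes at most $1+2\Delta/(L\vartheta^2)$ times. If probing is on and $4^q\ge36n/r$, then almost surely $\mathcal D$ vanishes at every accumulation point of $(W^t)$. For $\vartheta=0$, these points are Bouligand stationary.*

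### 3.3 Compute and communication cost

Messages have size $O(nr)$. A product $G_cX$ is the gradient of $K\mapsto\mathcal L_c(W+KX^\top)$ at $K=0$, so no $n\times n$ matrix needs to be formed. As in [1], all factorizations run on the server, at a cost of $O(nr^2)$ per round.

| Scheme | Rounds per iteration | Rank at most $r$ | Guarantee after $N$ rounds |
|---|---|---|---|
| FeDLRT, full correction [1] | 3 | no | $\lVert g\rVert^2\lesssim L\Delta/N+L^2\vartheta$ |
| FeDLRT, simplified correction [1] | 2 | no | the same, under an extra assumption |
| Algorithm 1 without probing | 2 | yes | $\lVert G_\parallel\rVert^2\lesssim L\Delta/N$ |
| Algorithm 1 with probing | 3 on average | yes | also $\mathbb E\mathcal D\lesssim L\Delta\log(2n/r)/N$ |

## 4 Optimality of the rate

Fix an integer $\beta\ge5$, and take $\vartheta=0$ and $W^1=0$. In each round of a *subspace scheme*, the server chooses $\widetilde U,\widetilde V$ with at most $\beta r$ orthonormal columns each. It then learns from each client the entire map

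$$S\mapsto\big(\mathcal L_c(W),\ \nabla\mathcal L_c(W)\widetilde V,\ \nabla\mathcal L_c(W)^\top\widetilde U\big),\qquad W=\widetilde US\widetilde V^\top .$$

The choices may be adaptive and random. After $N$ rounds the scheme outputs any $\widehat W\in\mathcal M_{\le r}$.

This model contains Algorithm 1, and FeDLRT as long as its augmented bases have at most $\beta r$ columns. It allows any number of steps of any coefficient optimizer. It does not cover clients that change their bases between rounds of communication.

Let $\mathcal F(L,\Delta)$ be the class of problems that satisfy Assumption 1 with $\beta r$ in place of $5r$ and have $\mathcal L(0)-\inf_{\mathcal M_{\le r}}\mathcal L\le\Delta$.

**Theorem 4 (Lower bound).** *There are $c_\beta,\nu_\beta>0$, depending only on $\beta$, with the following property. Let $r\ge2$, $N\ge1$ and $\sqrt{n/r}\ge\max\{\nu_\beta,N\}$. For every $N$-round subspace scheme, there is a problem in $\mathcal F(L,\Delta)$ with identical clients on which, with probability at least $1/2$,*

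$$\mathcal D(\widehat W)\ge c_\beta L\Delta\min\Big\{1,\frac{\log(n/r)}N\Big\}.$$

*If the loss must also be $L$-smooth on $\mathbb R^{n\times n}$ with $\Delta_\infty\le\Delta$, the statement holds with right-hand side $c_\beta L\Delta/N$.*

The proof is in Appendix D. It uses a chain of hidden stages, in the spirit of Carmon et al. [17]. Passing a stage requires locating a spike in a noisy matrix. This takes order $\log(n/r)$ rounds, which we show by the truncated likelihood method of Simchowitz et al. [18]. The main work is to build a single loss in which these costs add up and which has no approximate stationary point before the last stage.

**Corollary 2.** *In the range of Theorem 4, the minimax value of $\mathbb E\mathcal D(\widehat W)$ over $N$-round subspace schemes and $\mathcal F(L,\Delta)$ is*

$$\Theta\big(L\Delta\min\{1,\log(n/r)/N\}\big),$$

*with constants depending only on $\beta$.*

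*Proof.* Take the least $q$ allowed in Theorem 3(b). If $N\ge3(2q+1)$, apply that bound with the largest admissible $T\le N/3$, which is at least $N/6$. Otherwise output $W^1$. Assumption 1 gives $\Gamma_\eta(G)\le\Delta$ there, so $\mathcal D(W^1)\le128L\Delta$. The lower bound is Theorem 4. ∎

**In conclusion,** a mask removes the truncation floor of FeDLRT, and random probes yield the optimal rate for the projected gradient gap under Assumption 1. The results are theoretical and concern one weight matrix with exact gradients. The lower bound leaves out $r=1$. For the smaller class of globally smooth losses that are bounded below, our upper and lower bounds differ by a factor $\log N$, and we do not know whether that factor is needed.

## Appendix A. Notation and standard facts

The norm $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. Within one iteration, $k=\operatorname{rank}W^t$ and $p=\|G_\parallel\|$. We use four facts about random matrices.

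- **(F1)** For a standard Gaussian matrix $\Omega$ and fixed $X,Y$, we have $\mathbb E\|X\Omega Y\|_2\le\|X\|_2\|Y\|+\|X\|\|Y\|_2$ [19, Proposition 10.1].
- **(F2)** For a standard Gaussian $i\times(i+j)$ matrix with $i,j\ge2$, we have $\mathbb E\|\Omega^\dagger\|^2=i/(j-1)$ and $\mathbb E\|\Omega^\dagger\|_2\le\exp(1)\sqrt{i+j}/j$ [19, Proposition 10.2]. For $i=1$ the first identity is the mean of an inverse chi-square variable.
- **(F3)** If $F$ is 1-Lipschitz on $SO(m)$ for the Frobenius norm, then $\mathbb P(F\ge\mathbb EF+u)\le\exp(-(m-2)u^2/24)$ under Haar measure [21, Theorem 5.17].
- **(F4)** An $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries has spectral norm at most $3$ with probability at least $1-e^{-m/2}$ [22, Theorem II.13].

## Appendix B. Analysis of the masked coefficient update

### B.1 Drift bound: proof of Theorem 1

Let $\delta_s=\|\mathcal PS_c^s-\widetilde S\|$, so that $\delta_0=0$. Applying the orthogonal projection $\mathcal P$ to (4) gives

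$$\mathcal PS_c^{s+1}=\mathcal PS_c^s-\lambda\mathcal P\big(\nabla f_c(\mathcal PS_c^s)-g_c\big)-\lambda\mathcal Pg .$$

By Assumption 1 and Lemma 1, $\delta_{s+1}\le(1+\lambda L)\delta_s+\lambda p$. Hence $L\delta_s\le(\exp(s\lambda L)-1)p$.

The corrections in (4) average to zero over the clients. Therefore $S^*=\widetilde S-\gamma(g+e)$ with

$$e=\frac1{Cs_*}\sum_{c}\sum_{s<s_*}\big(\nabla f_c(\mathcal PS_c^s)-g_c\big).$$

Since $\lambda L=1/(4s_*)$,

$$\|e\|\le p\int_0^1(\exp(u/4)-1)\,du=(4\exp(1/4)-5)\,p\le p/7. \qquad∎$$

### B.2 Loss descent: proof of Theorem 2

The matrices $W^t-\frac\gamma2GVV^\top$ and $W^t-\frac\gamma2UU^\top G$ have rank at most $k$ and lie in the augmented subspace. Thus

$$\Gamma^t\ge\tfrac\gamma4\max\{\|GV\|^2,\|U^\top G\|^2\}\ge\gamma p^2/8 .$$

By the Eckart–Young theorem and $\mu=\vartheta^2/(2\gamma)$, the matrix $S^+$ minimizes $\|X-S^*\|^2/(2\gamma)+\mu\operatorname{rank}X$ over all $X$ of rank at most $r$. Put $d=S^+-\widetilde S$. For any $y$ with $\operatorname{rank}(\widetilde S+y)\le r$, Theorem 1 gives

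$$\langle g+e,d\rangle+\frac{\|d\|^2}{2\gamma}+\mu\operatorname{rank}S^+\le\langle g+e,y\rangle+\frac{\|y\|^2}{2\gamma}+\mu\operatorname{rank}(\widetilde S+y).$$

Combine this with the smoothness bound $\mathcal L(W^{t+1})-\mathcal L(W^t)\le\langle g,d\rangle+\|d\|^2/(8\gamma)$ and with

$$\langle e,y\rangle\le\frac{\|y\|^2}{2\gamma}+\frac\gamma2\|e\|^2,\qquad-\langle e,d\rangle\le\frac{\|d\|^2}{4\gamma}+\gamma\|e\|^2 .$$

The result is

$$\Phi(W^{t+1})-\Phi(W^t)\le\langle g,y\rangle+\frac{\|y\|^2}\gamma+\mu\big(\operatorname{rank}(\widetilde S+y)-k\big)+\frac{3\gamma}2\|e\|^2-\frac{\|d\|^2}{8\gamma}.$$

The minimum over $y$ of the first three terms is $-\Gamma^t$. Finally, $\frac{3\gamma}2\|e\|^2\le\frac{3\gamma}{98}p^2\le\Gamma^t/4$, and $1/(8\gamma)=L/2$. ∎

## Appendix C. Analysis of the probe and global convergence

### C.1 Auxiliary lemmas

Let $\kappa=4^q/36\ge1$. Define $\rho=0$ if $\kappa\ge n/r$, and $\rho=\|G_\perp\|^2/\kappa$ otherwise. Expectations in this subsection are over $\Omega$, conditional on the past. The first lemma is a gap-free estimate for subspace iteration, of the kind found in [19, 20].

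**Lemma 2.** *For every $a\le r$, we have $\mathbb E\|G_\perp Q_V\|_{(a)}^2\ge\frac12\|G_\perp\|_{(a)}^2-\frac\rho2$.*

*Proof.* Let $A=G_\perp^\top G_\perp$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_n$, and let $\theta_i$ be the $i$th largest squared singular value of $G_\perp Q_V$. Fix $i\le r$ with $\alpha_i>0$. In an eigenbasis, split $A=\operatorname{diag}(A_1,A_2)$ and $\Omega=[\Omega_1;\Omega_2]$ after row $i$. Put

$$\omega=\|A_2^{1/2}\Omega_2\Omega_1^\dagger\|_2/\sqrt{\alpha_i}.$$

For $0\ne z\in\mathbb R^i$, let $y=\Omega\Omega_1^\dagger z=(z,\Omega_2\Omega_1^\dagger z)$ and $m_j=y^\top A^jy$. The vectors $A^qy$, together with $0$, form an $i$-dimensional subspace of the range of $Q_V$. Their Rayleigh quotients for $A$ are $m_{2q+1}/m_{2q}$.

By Cauchy–Schwarz, $m_{j+1}/m_j$ is nondecreasing in $j$. Also $m_{2q+1}\ge\alpha_i^{2q}z^\top A_1z$ and $m_1\le(1+\omega^2)z^\top A_1z$. Hence

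$$\frac{m_{2q+1}}{m_{2q}}\ge\Big(\frac{m_{2q+1}}{m_1}\Big)^{1/(2q)}\ge\alpha_i(1+\omega)^{-1/q}.$$

The Courant–Fischer theorem and Jensen's inequality give $\mathbb E\theta_i\ge\alpha_i(1+\mathbb E\omega)^{-1/q}$.

By (F2), $\mathbb E\|\Omega_1^\dagger\|\le1$ and $\mathbb E\|\Omega_1^\dagger\|_2\le4/\sqrt r$. Then (F1) gives

$$\mathbb E\omega\le1+4\sqrt{\operatorname{tr}A_2/(r\alpha_i)} .$$

If $\operatorname{tr}A_2\le\kappa r\alpha_i$, then $1+\mathbb E\omega\le6\sqrt\kappa=2^q$, so $\mathbb E\theta_i\ge\alpha_i/2$. This case always applies when $\kappa\ge n/r$. In the other case, $\alpha_i<\|G_\perp\|^2/(\kappa r)=\rho/r$.

In all cases, including $\alpha_i=0$, we get $\mathbb E\theta_i\ge\alpha_i/2-\rho/(2r)$. Sum over $i\le a$. ∎

The next lemma turns this constant-factor approximation into a bound on the gap. It needs no lower bound on the singular values of $W^t$.

**Lemma 3.** *In a probing iteration, $\mathcal D(W^t)\le448L\,\mathbb E\Gamma^t+2\rho$.*

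*Proof.* Write $W=W^t$. For $0\le\ell\le k$, let $\Sigma_\ell$ be the sum of the squares of the $\ell$ smallest nonzero singular values of $W$. For $0\le a\le r-k+\ell$, define

$$J_\alpha(H;a,\ell)=\frac\alpha2\|H\|_{(a)}^2-\frac{\Sigma_\ell}{2\alpha}-\mu(a-\ell).$$

The matrices $W$ and $G_\perp$ have orthogonal column spaces and orthogonal row spaces. So the nonzero singular values of $W-\alpha G_\perp$ are those of $W$ together with those of $\alpha G_\perp$. Completing the square in (2) and applying Eckart–Young for each rank gives

$$\Gamma_\alpha(G_\perp)\le\max_{a,\ell}J_\alpha(G_\perp;a,\ell).$$

Fix a maximizing pair $(a,\ell)$ for $\alpha=\gamma/8$. It does not depend on $\Omega$.

Let $H=\widetilde U\widetilde U^\top G_\perp\widetilde V\widetilde V^\top$. Then $U^\top H=0$ and $HV=0$. The singular values of $H$ dominate those of $Q_U^\top G_\perp Q_V$, which are those of $G_\perp Q_V$. The matrix $[W]_{k-\ell}-\frac\gamma4[H]_a$ lies in the augmented subspace and has rank at most $k-\ell+a\le r$. Testing with it gives $\widetilde\Gamma_{\gamma/4}(G_\perp)\ge J_{\gamma/4}(H;a,\ell)$. By Lemma 2,

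$$\mathbb E\widetilde\Gamma_{\gamma/4}(G_\perp)\ge\frac\gamma{16}\big(\|G_\perp\|_{(a)}^2-\rho\big)-\frac{2\Sigma_\ell}\gamma-\mu(a-\ell)\ge\Gamma_{\gamma/8}(G_\perp)-\frac{\gamma\rho}{16}.$$

Recall that $\eta=\gamma/16$. Young's inequality, applied to $\langle G_\parallel,Y-W\rangle$ in (2), gives

$$\Gamma_\eta(G)\le\Gamma_{\gamma/8}(G_\perp)+\frac{\gamma p^2}{16},\qquad\widetilde\Gamma_{\gamma/4}(G_\perp)\le\Gamma^t+\frac{\gamma p^2}4 .$$

Since $\gamma p^2\le8\Gamma^t$, these three bounds yield $\Gamma_\eta(G)\le\frac72\mathbb E\Gamma^t+\gamma\rho/16$. Multiply by $2/\eta=32/\gamma=128L$. ∎

### C.2 Proof of Theorem 3

Let $\Delta_t=\Phi(W^t)-\Phi(W^{t+1})\ge0$, so that $\sum_t\Delta_t\le\Delta$. With $d$ as in Appendix B.2, Theorem 2 gives

$$\Delta_t\ge\frac{3p^2}{128L}+\frac L2\|d\|^2 . \tag{5}$$

The first bound in (a) follows because $128/3\le43$.

Theorem 1 gives $\|g\|\le p/7+4L\|d\|+4L\vartheta_t$. By Cauchy–Schwarz and (5),

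$$(p/7+4L\|d\|)^2\le\big(\tfrac{128}{147}+32\big)L\Delta_t\le33L\Delta_t .$$

This proves the second bound in (a).

Theorem 2 also gives $\sum_t\Gamma^t\le4\Delta/3$. Summing Lemma 3 over the probing iterations $t\le T$ yields

$$\sum_t\mathbb E\mathcal D(W^t)\le598L\Delta+2\sum_t\mathbb E\rho_t . \tag{6}$$

There are $T/(2q+1)$ such iterations. In case (b), $\rho_t=0$, and the claim follows.

In case (c), global smoothness gives $\|G^t\|^2\le2L(\mathcal L(W^t)-\inf\mathcal L)\le2L\Delta_\infty$. Since $\kappa\ge T$, we get $2\rho_t\le4L\Delta_\infty/T$. The claim follows from (6) and $\Delta\le\Delta_\infty$. ∎

### C.3 Proof of Corollary 1

By (5), $\sum_t\|W^{t+1}-W^t\|^2\le2\Delta/L$. For $t\ge2$, all nonzero singular values of $W^t$ exceed $\vartheta$. By Weyl's inequality, a change of rank then requires a step of length at least $\vartheta$. This bounds the number of changes. It also shows that, for $\vartheta>0$, accumulation points have the eventual rank of the iterates.

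By (6) with $\rho_t=0$, almost surely $\mathcal D(W^t)\to0$ along the probing iterations. These occur at bounded intervals and the steps tend to zero, so every accumulation point is a limit of probing iterates.

Finally, $\mathcal D(W)-2\mu\operatorname{rank}(W)/\eta$ is continuous in $W$, because it equals

$$\max_{j\le r}\Big\{\|G\|^2-\eta^{-2}\operatorname{dist}^2(W-\eta G,\mathcal M_{\le j})-2\mu j/\eta\Big\}.$$

Hence $\mathcal D$ vanishes at the limit. The last claim follows from (3). ∎

## Appendix D. Analysis of the lower bound

Put $b=\beta r$, $r'=r-1\ge r/2$ and $B=3\sqrt\beta$. The symbol $\mathsf C$ denotes constants that depend only on $\beta$ and may change from line to line.

### D.1 The hard loss

Index rows and columns from $0$. Choose disjoint sets $I_1,\dots,I_J$ of $m$ nonzero indices each. For a matrix $W$, define:

- $\xi=W_{00}$;
- $x_j\in\mathbb R^m$, the part of column $0$ in the rows $I_j$;
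- $Z$, the matrix $W$ with column $0$ set to zero;
- $Z_j$, the $I_j\times I_j$ block of $Z$.

The hidden data are unit vectors $a_j\in\mathbb R^m$ and matrices $M_j\in\mathbb R^{m\times m}$. We call them *admissible* if

$$\|M_j\|_2\le2/\sqrt{r'},\qquad\|M_j\|_{(r')}\ge1/2 .$$

Admissibility implies $|\langle M_j,X\rangle|\le B\|X\|$ whenever $\operatorname{rank}X\le b$.

Fix three smooth functions on $[0,\infty)$:

- $A$ takes values in $[0,1]$, equals $1$ on $[0,\frac18]$, and equals $0$ on $[\frac14,\infty)$.
- $w$ is nondecreasing, equals $0$ on $[0,\frac1{16}]$, has $w'\ge1$ on $[\frac18,\frac14]$, and is constant on $[\frac12,\infty)$.
- $\psi$ is nondecreasing with values in $[0,1]$, equals $0$ on $[0,\frac18]$, has $\psi'\ge\frac18$ on $[\frac14,4]$, and is constant on $[5,\infty)$.

Let $R(x)=\frac12(\|x\|-2)_+^2$ and $K=1+(2+2B+B^2)\sup|A'|$. For $1\le j\le J$ write

$$d_j=\|x_j-a_j\|,\qquad A_j=A(d_j),\qquad z_j=\sqrt{1+\|Z_j\|^2},\qquad y_j=\langle M_j,Z_j\rangle/z_j ,$$

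and set $A_0=1$, $A_{J+1}=0$. For parameters $\zeta\in(0,1]$ and $\Lambda>0$, define

$$f(W)=\tfrac12(\xi-\Lambda)^2+\tfrac12\|Z\|^2+\sum_{j=1}^J\big(R(x_j)+Kw(d_j)+(1-A_j)F_j\big),$$

$$F_j=A_{j+1}\psi(d_j)+A_{j-1}\big(\tfrac12(y_j-\zeta)_+^2\psi(d_j)-y_j\big).$$

Stage $j$ is complete when $A_j=1$. Completing stage $j-1$ exposes $M_j$, and reaching $y_j>\zeta$ then exposes $a_j$. The term $A_{j+1}\psi(d_j)$ rules out stationary points with stages completed out of order.

**Lemma 4.** *There is $L_0=L_0(\beta)$, independent of $\zeta$ and $\Lambda$, such that for admissible data $f$ is $L_0$-smooth on every subspace $\{\widetilde US\widetilde V^\top\}$ of width at most $b$. Moreover, $f(0)-\inf_{\mathcal M_{\le r}}f\le\Lambda^2/2+\mathsf CJ$. If $\|M_j\|=1$ for all $j$, both statements hold on all of $\mathbb R^{n\times n}$.*

*Proof.* On such a subspace, $Z_j$ ranges over a linear space of matrices of rank at most $b$. On that space the functional $\langle M_j,\cdot\rangle$ has norm at most $B$. Hence $|y_j|\le B$, and the first two derivatives of $y_j$ are bounded by $\mathsf C$.

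The functions $A(d_j)$, $w(d_j)$ and $\psi(d_j)$ are bounded, with bounded first and second derivatives in $x_j$. The functions $R$ and $\frac12(\cdot)_+^2$ have 1-Lipschitz gradients. So the $j$th summand has a $\mathsf C$-Lipschitz gradient in $(x_{j-1},x_j,x_{j+1},Z_j)$. Each of these blocks occurs in at most three summands, which proves smoothness.

Next, $f(0)=\Lambda^2/2+JKw(1)$, and $f\ge-JB$ on $\mathcal M_{\le r}$. If $\|M_j\|=1$, the bound on $\langle M_j,\cdot\rangle$ needs no rank restriction. ∎

Let $\mathcal D_f$ be the gap of $f$ with $\eta=1/(64L_0)$.

**Lemma 5.** *One can choose $\zeta$ and $\Lambda$, depending only on $\beta$, so that for admissible data every $W\in\mathcal M_{\le r}$ with $d_J\ge\frac14$ satisfies $\mathcal D_f(W)>\zeta^4$.*

*Proof.* Put $\varepsilon=\zeta^2$ and suppose that $\mathcal D_f(W)\le\varepsilon^2$. The constants below do not depend on $\zeta$ or $\Lambda$, and $\zeta$ is taken small in terms of them.

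Let $G=\nabla f(W)$. By (3), $\|GV\|\le\varepsilon$ and $\|U^\top G\|\le\varepsilon$. The matrix $G$ with column $0$ set to zero is

$$G^Z=Z-\bigoplus_j\phi_j\Big(\frac{M_j}{z_j}-\frac{y_jZ_j}{z_j^2}\Big),\qquad\phi_j=(1-A_j)A_{j-1}\big(1-(y_j-\zeta)_+\psi(d_j)\big),$$

where the direct sum occupies the blocks $I_j\times I_j$. Note that $|\phi_j|\le B$.

*Step 1: $Z$ is bounded.* The columns of $Z$ lie in the range of $U$, so $|\langle G,Z\rangle|\le\varepsilon\|Z\|$. Also

$$\langle G,Z\rangle=\|Z\|^2-\sum_j\phi_jy_j/z_j^2=\|Z\|^2-\Big\langle\bigoplus_j\phi_jz_j^{-3}M_j,\ Z\Big\rangle . \tag{7}$$

The block diagonal matrix has spectral norm at most $2B/\sqrt{r'}$, and $\operatorname{rank}Z\le2r'$. So the last inner product is at most $3B\|Z\|$. Hence $\|Z\|\le3B+1$, and consequently $\|G^Z\|_2\le\mathsf C$.

*Step 2: column $0$ of $G$ is small.* Let $e_0$ be the zeroth coordinate vector. Test (2) with $Y=W-Z+\eta(\Lambda-\xi)e_0e_0^\top$, which has rank at most one. Since $G_{00}=\xi-\Lambda$,

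$$-\varepsilon\|Z\|+\frac\eta2(\Lambda-\xi)^2-\frac{\|Z\|^2}{2\eta}\le\frac\eta2\varepsilon^2 .$$

Thus $|\Lambda-\xi|\le\varepsilon+\|Z\|/\eta\le1+(3B+1)/\eta$. Choose $\Lambda=1/\varepsilon+1+(3B+1)/\eta$, so that $\xi\ge1/\varepsilon$.

The vector $v=W^\top e_0/\xi=e_0+Z^\top e_0/\xi$ lies in the range of $V$ and has norm at most $\mathsf C$. Therefore

$$\|Ge_0\|\le\|Gv\|+\|G^Z\|_2\|Z\|/\xi\le\mathsf C\varepsilon .$$

*Step 3: exactly one stage is active.* For $d_j>0$, let $u_j=(x_j-a_j)/d_j$. By Step 2,

$$\mathsf C\varepsilon\ge\langle\nabla_{x_j}f,u_j\rangle=\langle\nabla R(x_j),u_j\rangle+Kw'(d_j)+A'(d_j)\frac{\partial f}{\partial A_j}+(1-A_j)\psi'(d_j)\Big(A_{j+1}+\tfrac12A_{j-1}(y_j-\zeta)_+^2\Big).$$

Here $\partial f/\partial A_j$ treats $A_j$ as an independent variable, and its absolute value is at most $2+2B+B^2$. The other three terms are nonnegative. For the first, this follows from

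$$\langle\nabla R(x_j),u_j\rangle\ge(\|x_j\|-2)_+\frac{\|x_j\|-1}{\|x_j\|+1}.$$

If $d_j\in[\frac18,\frac14]$, the directional derivative is at least $1$ by the choice of $K$. If $d_j\ge4$, then $\|x_j\|\ge3$ and it is at least $\frac12$. Both cases are impossible for small $\zeta$.

So for each $j$, either $A_j=1$, or else $A_j=0$, $d_j\in(\frac14,4)$ and

$$A_{j+1}+\tfrac12A_{j-1}(y_j-\zeta)_+^2\le\mathsf C\varepsilon .$$

In particular, $A_j=0$ forces $A_{j+1}=0$. Since $A_0=1$ and $A_J=0$, exactly one index $j$ has $A_{j-1}=1$ and $A_j=0$. For this index, $y_j\le\mathsf C\zeta$ and $\phi_j\in[\frac12,1]$. All other $\phi_i$ vanish.

*Step 4: the hidden matrix gives descent.* Now (7) yields $\|Z\|^2\le\mathsf C\zeta$. By admissibility, there is a matrix $X$ supported on $I_j\times I_j$ with $\|X\|=1$, $\operatorname{rank}X\le r'$ and $\langle M_j,X\rangle\ge\frac12$. Then

$$-\langle G,X\rangle\ge\frac1{4z_j}-\mathsf C\sqrt\zeta\ge\frac18 .$$

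The matrix $Y=W-Z+\frac\eta8X$ has rank at most $1+r'=r$. Testing (2) with it gives

$$\mathcal D_f(W)\ge\frac2\eta\Big(-\varepsilon\|Z\|+\frac\eta{64}-\frac{(\eta/8+\|Z\|)^2}{2\eta}\Big)\ge\frac1{64}-\mathsf C\sqrt\zeta .$$

For small $\zeta$ this contradicts $\mathcal D_f(W)\le\zeta^4$. ∎

### D.2 The cost of one stage

Let $m\ge4$ and $m>r'$. Let $\Theta\in\mathbb R^{m\times r'}$ be uniformly distributed among matrices with orthonormal columns. Let $\Xi$ be an independent $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries.

For a fixed orthogonal projector $\Pi$ of rank at most $d$, we have $\mathbb E\|\Pi\Theta\|^2\le r'd/m$. By (F3),

$$\mathbb P\big(\|\Pi\Theta\|^2>r'\tau\big)\le\exp(-mr'\tau/192)\qquad\text{for }\tau\ge4d/m. \tag{8}$$

The following lemma adapts the argument of [18] to batches of two-sided queries.

**Lemma 6.** *Let $Y=\Theta\Theta^\top+\sigma\Xi$ with $0<\sigma\le1$. Let $\Pi_1,\dots,\Pi_h$ be orthogonal projectors of rank at most $d$ with nested increasing ranges. Suppose that $\Pi_1$ is fixed and that $\Pi_{t+1}$ is a function of $(Y\Pi_i,Y^\top\Pi_i)_{i\le t}$. Put $\chi=768/\sigma^2$ and $\tau_t=\tau_1\chi^{t-1}$, where $\tau_1\ge4d/m$. Then*

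$$\mathbb P\big(\|\Pi_h\Theta\|^2>r'\tau_h\big)\le h\exp(-m\tau_1/768).$$

*Proof.* The observations through round $t$ amount to the orthogonal projection of $Y$ onto

$$\mathcal T_t=\{X:(I-\Pi_t)X(I-\Pi_t)=0\}.$$

Fix $\Theta=\theta$, and let $X_t$ be the projection of $\theta\theta^\top$ onto $\mathcal T_t$. Then $\|X_t\|^2\le2\|\Pi_t\theta\|^2$.

Let $\mathbb P_s$ be the law of the observations when $Y=s\theta\theta^\top+\sigma\Xi$. Given the past, the component of $Y$ in $\mathcal T_t\ominus\mathcal T_{t-1}$ is Gaussian with isotropic variance $\sigma^2/m$. So the density of $\mathbb P_s$ with respect to $\mathbb P_0$ through round $t$ is

$$\ell_t(s)=\exp\Big(\frac m{\sigma^2}\big(s\langle X_t,Y\rangle-\tfrac{s^2}2\|X_t\|^2\big)\Big).$$

In particular, $\ell_t(1)^2=\ell_t(2)\exp(m\|X_t\|^2/\sigma^2)$ and $\mathbb E_0\ell_t(2)=1$.

The event

$$E_t=\big\{\|\Pi_t\theta\|^2\le r'\tau_t,\ \ \|\Pi_{t+1}\theta\|^2>r'\tau_{t+1}\big\}$$

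is determined by the observations through round $t$. Cauchy–Schwarz gives

$$\mathbb P_1(E_t)\le\exp(mr'\tau_t/\sigma^2)\ \mathbb P_0\big(\|\Pi_{t+1}\theta\|^2>r'\tau_{t+1}\big)^{1/2}.$$

Under $\mathbb P_0$, the projectors do not depend on $\theta$. Average over $\theta$, using Jensen's inequality and (8). The result is at most

$$\exp\big(mr'\tau_{t+1}/768-mr'\tau_{t+1}/384\big)\le\exp(-m\tau_1/768).$$

Sum over $t<h$, and use (8) for $t=1$. ∎

### D.3 Proof of Theorem 4

**Parameters.** Fix $\zeta$ and $\Lambda$ from Lemma 5. Let $\nu=\sqrt{n/r}\ge\nu_\beta$, where $\nu_\beta$ is sufficiently large. Set

$$\sigma=\frac\zeta{10\sqrt\beta},\qquad h=\Big\lceil\frac{\ln\nu}{4\ln\chi}\Big\rceil,\qquad J=\Big\lceil\frac{N+1}h\Big\rceil,\qquad m=\Big\lfloor\frac{n-1}{2\nu}\Big\rfloor,\qquad\tau_1=\nu^{-1/2}.$$

Then $J\le N+1\le2\nu$, so the sets $I_j$ fit. Also $m\ge r\nu/3$, $\tau_1\ge8bh/m$ and $\tau_h\le\nu^{-1/4}$.

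Draw all $a_j$ uniformly from the unit sphere, and let

$$M_j=(\Theta_j\Theta_j^\top+\sigma\Xi_j)/\sqrt{r'},$$

with all variables independent. If $\|\Xi_j\|_2\le3$ for every $j$, the data are admissible, because $3\sigma\le\frac12$.

**An idealized run.** Condition on the random seed of the scheme. Treat the singular bases of its output as the query of round $N+1$. Divide the rounds into $J$ consecutive epochs of length $h$, the last possibly shorter.

Define $f^{(j)}$ from $f$ by replacing $A_i$ by $0$ and $w(d_i)$ by $w(1)$ for all $i\ge j$, and $(y_j-\zeta)_+$ by $0$. It has two properties.

1. It depends only on $(a_i,M_i)_{i<j}$ and on $M_j$. The matrix $M_j$ enters only through the term $-A_{j-1}y_j$.
2. It agrees with $f$ in a neighborhood of any point where $y_j<\zeta$ and $d_i>\frac12$ for all $i\ge j$.

In the idealized run, queries in epoch $j$ are answered using $f^{(j)}$. On histories that no loss could produce, let the scheme act in any fixed way. We define three events for this run.

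*First event: $\|\Xi_j\|_2\le3$ for all $j$.* By (F4), it fails with probability at most $2\nu e^{-m/2}$.

*Second event: the vectors $a_i$ stay hidden.* A query in epoch $j$ is independent of $a_i$ for $i\ge j$. On the queried subspace, $x_i$ lies in the range of the rows $I_i$ of $\widetilde U$, which has dimension at most $b$. The squared norm of the projection of $a_i$ onto a $b$-dimensional space has a beta distribution, with third moment at most $15(b/m)^3\le\mathsf C\nu^{-3}$.

Apply Markov's inequality at level $3/4$ and a union bound over at most $4\nu^2$ pairs of a round and an index. With probability at least $1-\mathsf C/\nu$, we have $d_i>\frac12$ on every subspace queried in every epoch $j\le i$.

*Third event: the spikes stay hidden.* Fix $j$ and condition on $(a_i,M_i)_{i<j}$. This determines the first query of epoch $j$. Let $\Pi_t$ project onto the span of the restrictions to $I_j$ of all basis vectors used in the first $t$ rounds of the epoch. Its rank is at most $2bh$.

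By property 1, the answers in these rounds are functions of $M_j\Pi_t$ and $M_j^\top\Pi_t$. So Lemma 6 applies. With probability at least $1-2\nu h\exp(-m\tau_1/768)$, we have $\|\Pi_t\Theta_j\|^2\le r'\nu^{-1/4}$ in all rounds of all epochs.

For large $\nu_\beta$, the three events hold together with probability at least $\frac12$. Assume that they do. On a subspace queried in epoch $j$, we have $Z_j=\Pi_tZ_j$ and $\operatorname{rank}Z_j\le b$. Hence

$$|y_j|\le\frac{\|\Pi_t\Theta_j\|+3\sigma\sqrt b}{\sqrt{r'}}\le\nu^{-1/8}+\frac{3\sqrt2}{10}\zeta<\zeta .$$

By property 2 and induction over the rounds, the idealized run coincides with the true run on $f$. Its output has $d_J>\frac12$, so Lemma 5 gives $\mathcal D_f(\widehat W)>\zeta^4$.

Average over the seed and exchange the order of integration. There are then fixed admissible data for which this conclusion holds with probability at least $\frac12$ over the seed.

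**Scaling.** By Lemma 4, the initial suboptimality of $f$ is at most $C_1J$ for some $C_1=C_1(\beta)$. Give every client the loss

$$\mathcal L(W)=\frac{Lu^2}{L_0}f(W/u),\qquad u^2=\frac{L_0\Delta}{LC_1J}.$$

This problem belongs to $\mathcal F(L,\Delta)$, and a subspace scheme for $\mathcal L$ is one for $f$ after rescaling. Moreover,

$$\mathcal D(W)=(Lu/L_0)^2\,\mathcal D_f(W/u).$$

With probability at least $\frac12$, therefore,

$$\mathcal D(\widehat W)\ge\frac{\zeta^4}{L_0C_1}\cdot\frac{L\Delta}{J}.$$

Since $J\le3\max\{1,N/h\}$ and $h\ge\ln(n/r)/(8\ln\chi)$, the first assertion follows.

**Globally smooth losses.** Repeat the argument with $\sigma=0$, $h=1$ and $J=N+1$. Each epoch has a single query, which is independent of $\Theta_j$, so (8) replaces Lemma 6. Now $\|M_j\|=1$, and Lemma 4 holds on all of $\mathbb R^{n\times n}$. Since $J\le2N$, the second assertion follows. ∎
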